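# Approximate Multiplication of Moderately Sparse Matrices in Nearly Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming algorithms that sketch a matrix product with $\ell$ columns, and whose error adapts to the spectrum of the product, spend about $\ell$ operations on each non-zero input entry. The cost comes from multiplying a sparse matrix by a dense matrix with $\ell$ columns, and known reductions show that this step cannot be bypassed. In this paper, we make the step exponentially cheaper in $\ell$. Suppose that $A$ has density $\rho$ and both of its dimensions are at least $2^{C\log^3(\ell/\rho)}$, for an absolute constant $C$. We compute its product with any $\ell$-column matrix exactly and deterministically in $O(\mathrm{nnz}(A)\log^3(\ell/\rho))$ operations. The main tool is a new bilinear identity derived from private information retrieval. For inputs in this range, we obtain nearly input-sparsity time for one-pass approximate multiplication with error relative to the product, and for spectral low-rank approximation. For inputs of any density with $N$ non-zero entries, we store the exact product in $N^2/2^{\Omega(\log^{1/3}N)}$ space and return any entry in $O(\log^2N)$ time.

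## 1 Introduction

In approximate matrix multiplication (AMM), the columns of $X\in\mathbb R^{m_x\times n}$ and $Y\in\mathbb R^{m_y\times n}$ arrive in pairs. The task is to produce $B_X\in\mathbb R^{m_x\times\ell}$ and $B_Y\in\mathbb R^{m_y\times\ell}$ with $B_XB_Y^\top$ close to $M=XY^\top$. Text and rating matrices consist mostly of zeros, so the ideal running time is proportional to $N=\mathrm{nnz}(X)+\mathrm{nnz}(Y)$. We write $m=\max(m_x,m_y)$.

Building on frequent directions (Liberty 2013), Mroueh, Marcheret, and Goel (2017) obtained
$$\|M-B_XB_Y^\top\|=O\big(\|X\|_F\|Y\|_F/\ell\big)\tag{1}$$
in $O(nm\ell)$ time. Wan and Zhang (2021) kept this bound and lowered the time to $\widetilde O(N\ell+n\ell^2)$ with sparse co-occurring directions (SCOD). Luo et al. (2021) gave a similar algorithm and proved, for $k<\ell$,
$$\|M-B_XB_Y^\top\|=O\left(\frac{\|X\|_F\|Y\|_F-\sum_{i\le k}\sigma_i(M)}{\ell-k}\right).\tag{2}$$

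The term $N\ell$ is the cost of products $AV$, where $A$ is sparse and $V$ has $\ell$ columns. Guarantees that adapt to the spectrum require such products. Huang (2019) reduced them to covariance sketching with the bound (2), and Musco and Woodruff (2017) reduced them to low-rank approximation of Gram matrices. Both reductions were offered as evidence that the factor $\ell$ is inherent. The same factor obstructs spectral low-rank approximation in input-sparsity time, a question of Woodruff (2014). Woodruff and Yasuda (2022) removed it when the low-rank factors are sparse.

For $A$ of density $\rho$, the classical cost per non-zero entry is $\widetilde O(\min\{\ell,1/\rho\})$, where the second option is fast rectangular multiplication (Coppersmith 1982). Recently, Alman and Vassilevska Williams (2026) beat this bound for the transposed problem of computing selected entries of a thin product. They prune a recursion based on an identity of Schönhage (1981), and obtain a smaller power of $\ell$ per entry.

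We reduce the cost to a polylogarithm. For example, at density $1/\ell$ the classical cost is $\ell$, and ours is $O(\log^3\ell)$ once the dimensions are quasi-polynomial in $\ell$. To our knowledge, no polylogarithmic bound was known in this range. Our contributions are the following.

- For every $S\ge\ell$, we multiply a sparse $m\times n$ matrix $A$ by any $n\times\ell$ matrix in time
$$O\big(\mathrm{nnz}(A)\log\ell\,\log^2S+mn/S+(m+n)\Lambda\big),\qquad \Lambda=\ell^{C\log^2S},\tag{3}$$
where $C$ is an absolute constant. The proof is self-contained.
- We obtain a one-pass AMM algorithm with the same running time, whose error depends only on the singular values of $M$. We also obtain $(1+\epsilon)$-approximate spectral low-rank approximation with a leading term polylogarithmic in the rank.
- Without any density assumption, we represent $XY^\top$ exactly in $N^2/2^{\Omega(\log^{1/3}N)}$ space with polylogarithmic access time.

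## 2 Preliminaries

This section recalls three known tools. Logarithms are in base 2, $U_I$ is row $I$ of $U$, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. We write $[M]_k$ for a best rank-$k$ approximation of $M$. Sparse matrices are given as lists of entries, and arithmetic operations have unit cost.

### 2.1 Two-sided Sketching

Let $\Omega\in\mathbb R^{m_y\times\ell}$ and $\Psi\in\mathbb R^{m_x\times(2\ell+1)}$ be independent standard Gaussian matrices. Let $Q\in\mathbb R^{m_x\times\ell}$ be the orthonormal factor in a QR decomposition of $M\Omega$. The matrix
$$\widehat M=Q(\Psi^\top Q)^\dagger\Psi^\top M\tag{4}$$
is a standard one-pass approximation of $M$ (Clarkson and Woodruff 2009; Tropp et al. 2017). It depends on $M$ only through $M\Omega$ and $M^\top\Psi$.

### 2.2 Block Krylov Iteration

When several passes are allowed, we use the following result.

**Theorem 1** (Musco and Musco 2015). *Let $M\in\mathbb R^{d_1\times d_2}$, $\epsilon\in(0,1)$ and $q=\epsilon^{-1/2}\log d_2$. Block Krylov iteration returns an orthonormal $Z\in\mathbb R^{d_1\times k}$ such that, with probability $99/100$,*
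$$\|M-ZZ^\top M\|\le(1+\epsilon)\sigma_{k+1}(M).$$
*It uses $O(q)$ products of $M$ or $M^\top$ with $k$-column matrices, and $O(d_1k^2q^2+k^3q^3)$ further operations.*

### 2.3 Private Information Retrieval

In private information retrieval (Chor et al. 1998), a user learns $f(\lambda)$ from several servers that hold $f$, and no single server learns $\lambda$. One method writes $\lambda$ as a sum of shares and hides a different share from each server. A monomial of low degree involves few shares, so most servers can evaluate it (Babai et al. 2003; Beimel, Ishai, and Kushilevitz 2005). Fosli et al. (2022) combined this method with Reed–Solomon codes so that most of the downloaded symbols are useful. Lemma 3 below is an integer version of their scheme.

## 3 Main Results

We begin with the bilinear identity and turn it into an algorithm for sparse–dense products. We then give the applications and analyze their cost. The remaining proofs are deferred to the appendix.

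### 3.1 The Splitting Identity

Consider all inner products between the rows of two $b\times w$ matrices. Our identity replaces each of them by an inner product of half the length, plus $w$ scalar products drawn from a common pool. The pool is much smaller than the $wb^2$ products of the naive method.

**Lemma 1.** *Let $r\ge2$ be a power of two and $w=16r^2$. In $2^{O(r^2)}$ time, one can construct*

- *an integer $b\le2^{12r^2}$ and a set $\mathcal P$ with $|\mathcal P|\le2^{-r/2}wb^2$;*
- *linear forms $\xi_p,\eta_p:\mathbb R^{b\times w}\to\mathbb R$ for each $p\in\mathcal P$;*
- *a set $\Gamma_0(i,j)\subseteq\mathcal P$ of size $w$ and linear maps $\xi'_{ij},\eta'_{ij}:\mathbb R^{b\times w}\to\mathbb R^{w/2}$ for each $(i,j)\in[b]^2$,*

*such that for all $U,V\in\mathbb R^{b\times w}$ and all $i,j$,*
$$\langle U_i,V_j\rangle=\sum_{p\in\Gamma_0(i,j)}\xi_p(U)\,\eta_p(V)+\big\langle\xi'_{ij}(U),\eta'_{ij}(V)\big\rangle.\tag{5}$$

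The elements of $\mathcal P$ are pairs of retrieval queries. A query reveals little about the requested index, so many positions $(i,j)$ use the same pair. This makes the pool small. Most retrieved symbols are useful, and this makes the last term short.

We apply (5) repeatedly and record the outcome in the following form. A *plan* of size $L$ and width $\ell$ consists of a finite set of *cells* and a list of cells $\Gamma(I,J)$ for each $(I,J)\in[L]^2$. Each cell $p$ has a width $\ell_p$ and two linear maps $\xi_p,\eta_p:\mathbb R^{L\times\ell}\to\mathbb R^{\ell_p}$. We require
$$\langle U_I,V_J\rangle=\sum_{p\in\Gamma(I,J)}\langle\xi_p(U),\eta_p(V)\rangle\qquad\text{for all }U,V\in\mathbb R^{L\times\ell}.\tag{6}$$
A cell is *wide* if $\ell_p>1$. The *length* and *volume* of the plan are
$$T=\max_{I,J}|\Gamma(I,J)|,\qquad \mu=\frac1{L^2}\sum_{p\text{ wide}}\ell_p.$$
Giving each position one cell yields $T=1$ and $\mu\le\ell$. Giving it $\ell$ cells of width one yields $T=\ell$ and $\mu=0$. The next lemma makes both quantities small.

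**Lemma 2.** *Let $\ell=2^\kappa$, let $1\le h\le\kappa$ be an integer, and let $r\ge2$ be a power of two. In $\ell^{O(r^2)}$ time, one can construct a plan of width $\ell$ and size $L\le\ell^{12r^2}$, with all maps given as explicit matrices, such that*
$$T\le(44r^2\kappa/h)^h\qquad\text{and}\qquad\mu\le\ell\,2^{-h(r/2-1)}.$$

### 3.2 Shared Multiplication

Algorithm 1 uses a plan to compute $AV$. A non-zero entry of $A$ touches only the cells on its list, and the vector operation of a wide cell is performed once per tile. We write $\xi_p^*$ for the adjoint of $\xi_p$.

> **Algorithm 1: Shared Multiplication (SM)**
>
> 1. **Input:** $A\in\mathbb R^{m\times n}$, $V\in\mathbb R^{n\times\ell}$, and a plan of size $L$ and width $\ell$.
> 2. Pad with zeros. Cut $A$ into $L\times L$ tiles $A^{\alpha\beta}$, and $V$ into $L\times\ell$ blocks $V^\beta$.
> 3. Compute $\eta_p(V^\beta)$ for every cell $p$ and every $\beta$.
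> 4. **For** each $\alpha$:
>    - Set $g_p=0\in\mathbb R^{\ell_p}$ for every cell $p$.
>    - **For** each $\beta$ with $A^{\alpha\beta}\ne0$:
>      - (a) Set $c_p=0$ for every wide $p$.
>      - (b) For each non-zero $A^{\alpha\beta}_{IJ}$ and each $p\in\Gamma(I,J)$: if $p$ is wide, add $A^{\alpha\beta}_{IJ}$ to $c_p$; otherwise add $A^{\alpha\beta}_{IJ}\,\eta_p(V^\beta)$ to $g_p$.
>      - (c) Add $c_p\,\eta_p(V^\beta)$ to $g_p$ for every wide $p$.
>    - Output $\sum_p\xi_p^*(g_p)$ as block $\alpha$ of $AV$.

The following theorem is our main result.

**Theorem 2.** *Let $A\in\mathbb R^{m\times n}$, $V\in\mathbb R^{n\times\ell}$ and $d=\min(m,n)$. With a suitable plan, Algorithm 1 computes $AV$ exactly within the following bounds, which include constructing the plan.*

1. *For any $S\ge\ell\ge2$, the time is (3) and the space is $O(\mathrm{nnz}(A)+(m+n)\Lambda)$.*
2. *For every $\delta\in(0,1)$ there is $c_\delta>0$ such that, for every sufficiently small constant $\gamma>0$ and $\ell=\lceil d^\gamma\rceil$, the time is*
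$$O\big(\mathrm{nnz}(A)\,\ell^\delta+mn\,d^{-c_\delta\sqrt\gamma/\log(1/\gamma)}\big).$$

Let $\rho=\mathrm{nnz}(A)/(mn)$, and take $S=\ell/\rho$ in the first part. Suppose that
$$\log\ell\cdot\log^2(\ell/\rho)\le c\log d\tag{7}$$
for a small absolute constant $c$. Then $\Lambda S\le d$, so $(m+n)\Lambda\le2mn/S$. The entire running time is therefore $O(\mathrm{nnz}(A)\log\ell\,\log^2(\ell/\rho))$.

### 3.3 Approximate and Exact Products

Algorithm 2 buffers the stream as SCOD does, and uses SM to update the two sketches in (4). A product of width $2\ell+1$ is computed as three products of width $\ell$.

> **Algorithm 2: Shared Approximate Multiplication (SAM)**
>
> 1. **Input:** the columns of $X$ and $Y$, and parameters $\ell\le S$.
> 2. Draw $\Omega,\Psi$ as in Section 2.1. Set $G=0$ and $H=0$, and create empty buffers $\bar X,\bar Y$.
> 3. **For** $i=1,\dots,n$:
>    - Append column $i$ of $X$ to $\bar X$, and column $i$ of $Y$ to $\bar Y$.
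>    - **If** the buffers have $m$ columns each, or at least $m\Lambda$ non-zero entries in total, or $i=n$:
>      - Add $\mathrm{SM}(\bar X,\mathrm{SM}(\bar Y^\top,\Omega))$ to $G$.
>      - Add $\mathrm{SM}(\bar Y,\mathrm{SM}(\bar X^\top,\Psi))$ to $H$.
>      - Empty the buffers.
> 4. Compute $Q$ from a QR decomposition of $G$.
> 5. **Return** $B_X=Q$ and $B_Y=H\big((\Psi^\top Q)^\dagger\big)^\top$.

**Theorem 3.** *Let $\ell$ be even, with $4\le\ell\le\min(m_x,m_y,S)$. Algorithm 2 makes one pass, uses $O(m\Lambda)$ space, and runs in time*
$$O\big(N\log\ell\,\log^2S+mn/S+(m+n)\Lambda\big).$$
*Its output satisfies*
$$\mathbb E\|M-B_XB_Y^\top\|_F\le\sqrt6\,\|M-[M]_{\ell/2}\|_F,\tag{8}$$
$$\mathbb E\|M-B_XB_Y^\top\|\le\frac{56}{\ell}\sum_{i>k}\sigma_i(M)\qquad\text{for all }0\le k\le\ell/4.\tag{9}$$

Since $\sum_i\sigma_i(M)\le\|X\|_F\|Y\|_F$, the bound (9) implies both (1) and (2) in expectation, the latter for $k\le\ell/4$. These error bounds follow from the standard analysis of (4). What is new is the running time.

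With several passes, the spectral error can be made nearly optimal.

**Theorem 4.** *Let $2\le k\le S$, $\epsilon\in(0,1)$, $q=\epsilon^{-1/2}\log(m+n)$ and $\Lambda=k^{C\log^2S}$. With probability $99/100$, one can compute $k$-column matrices $B_X,B_Y$ with*
$$\|M-B_XB_Y^\top\|\le(1+\epsilon)\sigma_{k+1}(M)$$
*in time*
$$O\Big(q\big(N\log k\,\log^2S+mn/S+(m+n)\Lambda\big)+mk^2q^2+k^3q^3\Big).$$
*The same holds when $M$ is a single $m\times n$ matrix with $N$ non-zero entries.*

For constant $\epsilon$, this is spectral low-rank approximation in $\widetilde O(N)$ time for every matrix that satisfies (7) with $\ell=k$.

Our last application holds at every density.

**Theorem 5.** *Suppose that $m,n\le N$. In $N^2/2^{\Omega(\log^{1/3}N)}$ time and space, one can build a data structure that answers a query $(I,J)$ in $O(\log^2N)$ time. With probability at least $1-1/N$, its answer equals $(XY^\top)_{IJ}$ for all $I,J$. For zero–one matrices, these bounds hold with words of $O(\log N)$ bits.*

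For zero–one matrices, this structure answers set disjointness queries. Goldstein et al. (2017) conjectured that query time $t$ requires $\widetilde\Omega(N^2/t^2)$ space for that problem. Theorem 5 is below this bound by more than any polylogarithmic factor.

### 3.4 Space and Runtime Analysis

With the plan of Lemma 2, the cost of Algorithm 1 has four parts.

- Bucket sorting the entries into tiles takes $O(\mathrm{nnz}(A)+m+n)$ time.
- Constructing the plan, initializing the $g_p$, and applying all $\eta_p$ and $\xi_p^*$ take $(m+n)\ell^{O(r^2)}$ time and space.
- Step (b) takes $O(T)$ time per non-zero entry.
- Steps (a) and (c) take $O(\mu L^2)$ time per tile, and $O(\mu(m+L)(n+L))$ in total.

Because $\mu\le\ell$ and $L\le\ell^{12r^2}$, the total time is
$$O\big(T\,\mathrm{nnz}(A)+\mu mn\big)+(m+n)\ell^{O(r^2)},\tag{10}$$
and the space is $O(\mathrm{nnz}(A))+(m+n)\ell^{O(r^2)}$.

Now consider a flush of Algorithm 2 with $n'\le m$ columns and $N'\le m\Lambda+2m$ non-zero entries. By Theorem 2, it uses $O(m\Lambda)$ space and
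$$O(N'\log\ell\,\log^2S+mn'/S+m\Lambda)$$
time. There are at most $1+n/m+N/(m\Lambda)$ flushes. Steps 4 and 5 take $O(m\ell^2)=O(m\Lambda)$ time. Summing these costs gives the time and space in Theorem 3.

### 3.5 Discussions

The closest earlier work is that of Alman and Vassilevska Williams (2026). From it we take the idea of separating products that are shared across a tile from products evaluated for one entry, and of reusing encodings across tiles. Our proofs do not use their results. Computing several products together and subtracting a cheap correction goes back to Pan (1980) and Schönhage (1981). Our contribution is Lemma 1 and its derivation from information retrieval. In a power of Schönhage's identity, one sharing step saves a factor at most logarithmic in the tile size $b$. In Lemma 1 it saves $2^{\Omega(\sqrt{\log b})}$, so one step suffices for (3).

The results have three limitations.

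- We obtain no speedup for very sparse products, such as $n\times n$ matrices with $n^{1.1}$ non-zero entries. Theorem 4 also keeps the factor $\epsilon^{-1/2}$. Thus we do not settle the question of Woodruff (2014) in general.
- Algorithm 2 uses more memory than the $O(m\ell)$ of SCOD. Its space is $m^{1+o(1)}$ when $\log\ell\,\log^2S=o(\log m)$.
- The tiles are far too large for practical use, and we do not analyze rounding errors. We therefore report no experiments.

Extending Theorem 3 to sparser inputs requires extending Theorem 2. Indeed, if $V$ has $\ell/2$ columns and $Y^\top=[V,0]$, then (8) forces the output to equal $[XV,0]$.

## 4 Conclusions

We have shown that multiplying a large, moderately sparse matrix by $\ell$ vectors takes only polylogarithmic work per non-zero entry. In this range, the factor $\ell$ in spectrum-adaptive approximate multiplication and in spectral low-rank approximation is not inherent. It remains open whether the same holds at every density, and whether it can be achieved in $O(m\ell)$ space.

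## Appendix: Theoretical Analysis

### Proof of Theorem 2

Fix $\alpha$. At the end of the inner loop, every cell satisfies
$$g_p=\sum_\beta\ \sum_{(I,J):\,p\in\Gamma(I,J)}A^{\alpha\beta}_{IJ}\,\eta_p(V^\beta).$$
For any $U\in\mathbb R^{L\times\ell}$, equation (6) gives
$$\Big\langle U,\sum_p\xi_p^*(g_p)\Big\rangle=\sum_p\langle\xi_p(U),g_p\rangle=\sum_\beta\sum_{I,J}A^{\alpha\beta}_{IJ}\langle U_I,V^\beta_J\rangle=\Big\langle U,\sum_\beta A^{\alpha\beta}V^\beta\Big\rangle.$$
Since $U$ is arbitrary, the output is $AV$.

It remains to choose the plan. Let $\kappa=\lceil\log\ell\rceil$, and pad $V$ to $2^\kappa\le2\ell$ columns.

*Part 1.* Take $h=1$, and let $r$ be the least power of two with $r\ge4\log S+2$. Then $r=O(\log S)$, and Lemma 2 gives
$$T=O(\log\ell\,\log^2S),\qquad\mu\le2\ell S^{-2}\le2/S.$$
Substituting into (10) gives (3). The space bound follows from Section 3.4.

*Part 2.* Write the last term of (10) as $(m+n)2^{C_0r^2\kappa}$. Let $r$ be the largest power of two with $C_0r^2\gamma\le1/2$, so $r=\Theta(\gamma^{-1/2})$. The last term is then $O((m+n)\sqrt d)=O(mn/\sqrt d)$.

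Choose $c_1\in(0,1)$ with $c_1(9+\log(1/c_1))\le\delta$. Set $x=c_1/\log r$ and $h=\lfloor x\kappa\rfloor$. We may assume that $d$ is large enough for $h\ge1$. We have
$$x\log(44r^2/x)\le c_1(9+\log(1/c_1))\le\delta.$$
The function $(44r^2\kappa/h)^h$ is increasing for $h\le\kappa$. Hence
$$T\le(44r^2/x)^{x\kappa}\le2^{\delta\kappa}=O(\ell^\delta).$$
For small $\gamma$, the value of $r$ is large enough that $x(r/2-1)-1\ge xr/4$. Therefore
$$\mu\le2^{\kappa-h(r/2-1)}=O(2^{-\kappa xr/4})=O(d^{-\gamma xr/4}).$$
Finally, $\gamma xr=\Theta(c_1\sqrt\gamma/\log(1/\gamma))$, and (10) gives the claim. ∎

### Proof of Lemma 2

Let $w,b,\mathcal P$ be given by Lemma 1, and let $\theta=2^{-r/2}\le1/2$. For all integers $t,h\ge0$ and every power of two $\ell\le2^t$, we construct a plan $\Pi(t,\ell,h)$ of size $b^t$ and width $\ell$ such that
$$T\le w^h\sum_{j\le h}\binom tj,\qquad\mu\le\ell(2\theta)^h,\qquad\sum_p\ell_p\le\ell\,b^{2t}.\tag{11}$$

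If $h=0$, give each position $(I,J)$ one cell, with $\xi(U)=U_I$ and $\eta(V)=V_J$. If $h\ge1$ and $\ell\le w$, give each position $\ell$ cells of width one, one for each coordinate. In both cases (11) holds.

Otherwise $h\ge1$ and $\ell>w$. Then $t\ge1$, and $w$ divides $\ell$ because both are powers of two. We use induction on $t$. Write $I=(I',i)$ and $J=(J',j)$, with $I',J'\in[b^{t-1}]$ and $i,j\in[b]$. For $c\in[\ell/w]$, let $U[I',c]\in\mathbb R^{b\times w}$ be the block of $U$ formed by the rows $(I',\cdot)$ and the $c$-th group of $w$ columns. Define two families of matrices, both linear in $U$.

- For $p\in\mathcal P$, the matrix $U^p\in\mathbb R^{b^{t-1}\times\ell/w}$ has entry $\xi_p(U[I',c])$ in position $(I',c)$.
- For $(i,j)\in[b]^2$, row $I'$ of $U^{ij}\in\mathbb R^{b^{t-1}\times\ell/2}$ is the concatenation of $\xi'_{ij}(U[I',c])$ over all $c$.

Define $V^p$ and $V^{ij}$ in the same way from $\eta_p$ and $\eta'_{ij}$. Applying (5) to $U[I',c]$ and $V[J',c]$, and summing over $c$, gives
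$$\langle U_I,V_J\rangle=\sum_{p\in\Gamma_0(i,j)}\langle U^p_{I'},V^p_{J'}\rangle+\langle U^{ij}_{I'},V^{ij}_{J'}\rangle.\tag{12}$$

For each $p\in\mathcal P$, apply a separate copy of $\Pi(t-1,\ell/w,h-1)$ to $(U^p,V^p)$. For each $(i,j)$, apply a separate copy of $\Pi(t-1,\ell/2,h)$ to $(U^{ij},V^{ij})$. The cells of the new plan are the cells of all these copies. The list of $(I,J)$ is the concatenation of the lists of $(I',J')$ in the $w+1$ copies that appear in (12). Then (6) holds.

By induction and Pascal's rule,
$$T\le w\cdot w^{h-1}\sum_{j\le h-1}\binom{t-1}j+w^h\sum_{j\le h}\binom{t-1}j=w^h\sum_{j\le h}\binom tj.$$
Since $|\mathcal P|/b^2\le\theta w$,
$$\mu\le\theta w\cdot\frac\ell w(2\theta)^{h-1}+\frac\ell2(2\theta)^h=\ell(2\theta)^h.$$
In the same way, $b^{-2t}\sum_p\ell_p\le\theta\ell+\ell/2\le\ell$. This proves (11).

Now take $t=\kappa$. The size is $L=b^\kappa\le\ell^{12r^2}$. The bound on $T$ follows from $\sum_{j\le h}\binom\kappa j\le(e\kappa/h)^h$ and $16e<44$. The construction makes fewer than $2^{\kappa+1}$ recursive calls. By the last bound in (11), each call copies and composes matrices of size polynomial in $L\ell$. The total time is therefore $\ell^{O(r^2)}$. ∎

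### Proof of Lemma 1

We first describe the retrieval scheme. Let $a=4r$, so that $w=a^2$, and let $\mathcal Z=(\{0,\dots,7\}^r)^{a-1}$. For $\lambda\in\{0,1\}^r$ and $z\in\mathcal Z$, define shares $s_1,\dots,s_a\in\mathbb Z^r$ by
$$s_u=z_u\quad(u<a),\qquad s_a=\lambda-\sum_{u<a}z_u.$$
The shares sum to $\lambda$. The $u$-th *query* is
$$q_u(\lambda,z)=\big(u,\ (s_v)_{v\ne u}\big).$$
Let $\mathcal Q$ be the set of all queries. Let $P\in\mathbb R^{a\times r}$ be the Vandermonde matrix with rows $(1,u,\dots,u^{r-1})$ for $u\in[a]$.

**Lemma 3.** *The following statements hold.*

1. *$|\mathcal Q|\le a(9/8)^r|\mathcal Z|$.*
2. *For fixed $u$ and $\lambda$, the map $z\mapsto q_u(\lambda,z)$ is injective.*
3. *There is a linear map that sends each $f:\{0,1\}^r\to\mathbb R^a$ to a function $\widehat f:\mathcal Q\to\mathbb R$ such that, for all $\lambda$ and $z$,*
$$\big(\widehat f(q_u(\lambda,z))\big)_{u\in[a]}-f(\lambda)\in\operatorname{range}(P).$$

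Set $b=2^{r/2}|\mathcal Z|$, so that $\log b=r/2+3r(4r-1)\le12r^2$. Identify $[b]$ with $\{0,1\}^{r/2}\times\mathcal Z$. View each row $U_i$ or $V_j$ as an $a\times a$ matrix. Let $\mathcal P=\mathcal Q\times\mathcal Q$. By Lemma 3(1),
$$|\mathcal P|\le a^2(81/64)^r|\mathcal Z|^2=(81/128)^r\,wb^2\le2^{-r/2}wb^2.$$

Next, we define the linear forms. Fix a query $q$ with first component $u$. For $\lambda=(\lambda_1,\lambda_2)$ with $\lambda_1,\lambda_2\in\{0,1\}^{r/2}$, Lemma 3(2) shows that at most one $z\in\mathcal Z$ has $q_u(\lambda,z)=q$. If such a $z$ exists, set
$$f_q(\lambda)=\text{row }u\text{ of }U_{(\lambda_1,z)},\qquad g_q(\lambda)=\text{column }u\text{ of }V_{(\lambda_2,z)}.$$
Otherwise, set both vectors to zero. For $(q,q')\in\mathcal P$, define
$$\xi_{(q,q')}(U)=\widehat{f_q}(q'),\qquad\eta_{(q,q')}(V)=\widehat{g_{q'}}(q).$$
These are linear in $U$ and $V$, respectively.

Now fix $i=(\lambda_1,z)$ and $j=(\lambda_2,z')$. Put
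$$\lambda=(\lambda_1,\lambda_2),\qquad q_u=q_u(\lambda,z),\qquad q'_v=q_v(\lambda,z'),$$
and let $\Gamma_0(i,j)=\{(q_u,q'_v):u,v\in[a]\}$. This set has $w$ elements. Arrange the corresponding forms into $a\times a$ matrices:
$$\widetilde U_{uv}=\xi_{(q_u,q'_v)}(U),\qquad\widetilde V_{uv}=\eta_{(q_u,q'_v)}(V).$$

By definition, $f_{q_u}(\lambda)$ is row $u$ of $U_i$. Apply Lemma 3(3) to $f_{q_u}$ at $(\lambda,z')$. It shows that row $u$ of $\widetilde U-U_i$ lies in $\operatorname{range}(P)$.

Likewise, $g_{q'_v}(\lambda)$ is column $v$ of $V_j$. Applying Lemma 3(3) to $g_{q'_v}$ at $(\lambda,z)$ shows that column $v$ of $\widetilde V-V_j$ lies in $\operatorname{range}(P)$.

Since $P$ has full column rank, there are unique $E\in\mathbb R^{a\times r}$ and $F\in\mathbb R^{r\times a}$ with
$$\widetilde U=U_i+EP^\top,\qquad\widetilde V=V_j+PF.$$
Here $E$ is a linear function of $U$, and $F$ is a linear function of $V$. Expanding the inner product gives
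$$\langle\widetilde U,\widetilde V\rangle=\langle U_i,\widetilde V\rangle+\langle EP^\top,\widetilde V\rangle=\langle U_i,V_j\rangle+\langle P^\top U_i,F\rangle+\langle E,\widetilde VP\rangle.$$
The left side equals $\sum_{p\in\Gamma_0(i,j)}\xi_p(U)\eta_p(V)$. Hence (5) holds with
$$\xi'_{ij}(U)=-(P^\top U_i,\ E),\qquad\eta'_{ij}(V)=(F,\ \widetilde VP).$$
Each of these has $2ar=w/2$ coordinates.

All sets and matrices above have size $2^{O(r^2)}$, and the map in Lemma 3(3) is given by an explicit formula below. The construction therefore takes $2^{O(r^2)}$ time. ∎

### Proof of Lemma 3

*Part 1.* There are $|\mathcal Z|$ queries with $u=a$. For $u<a$, a query is determined by the vectors $z_v$ with $v\ne u$, together with $\lambda-z_u\in\{-7,\dots,1\}^r$. This leaves at most $(9/8)^r|\mathcal Z|$ possibilities.

*Part 2.* The missing share equals $\lambda-\sum_{v\ne u}s_v$. Thus $\lambda$ and the query determine $z$.

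*Part 3.* Write $f$ as a multilinear polynomial in the $r$ bits of $\lambda$. Its coefficients lie in $\mathbb R^a$ and depend linearly on $f$. Substitute $\lambda=s_1+\dots+s_a$ and expand. There are at most $(a+1)^r$ monomials. Each has degree at most $r$, so it involves at most $r$ shares.

By a fixed rule, assign each monomial to a set $K\subseteq[a]$ of size $r$ that contains the indices of its shares. This gives
$$f(\lambda)=\sum_{|K|=r}f_K,$$
where $f_K\in\mathbb R^a$ depends only on $(s_v)_{v\in K}$ and is linear in $f$.

Let $P_K$ consist of the rows of $P$ indexed by $K$. It is a square Vandermonde matrix with distinct nodes, so it is invertible. Define
$$e_K=f_K-PP_K^{-1}\,(f_K|_K).$$
The vector $e_K$ vanishes on $K$ and differs from $f_K$ by an element of $\operatorname{range}(P)$. It depends only on $(s_v)_{v\in K}$. Set
$$\widehat f\big(u,(s_v)_{v\ne u}\big)=\sum_{K\not\ni u}(e_K)_u.$$
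No term uses $s_u$, so this is a function of the query alone. The omitted terms, those with $u\in K$, are zero. Therefore
$$\big(\widehat f(q_u(\lambda,z))\big)_{u\in[a]}=\sum_Ke_K\in f(\lambda)+\operatorname{range}(P).\qquad∎$$

### Proof of Theorem 3

The time and space were bounded in Section 3.4. Since SM is exact, the algorithm ends with $G=M\Omega$ and $H=M^\top\Psi$. Thus $B_XB_Y^\top$ is the matrix $\widehat M$ in (4).

Put $\sigma=\sigma_{\ell/2+1}(M)$, $\tau=\|M-[M]_{\ell/2}\|_F$ and $R=(I-QQ^\top)M$. We use three results of Halko, Martinsson, and Tropp (2011).

- Their Theorems 10.5 and 10.6, with target rank and oversampling both equal to $\ell/2\ge2$, give
$$\mathbb E\|R\|_F\le\sqrt3\,\tau,\qquad\mathbb E\|R\|\le(1+\sqrt2)\sigma+2e\tau/\sqrt\ell.$$
- By their Proposition 10.1, a standard Gaussian matrix $W$ and fixed matrices $D_1,D_2$ satisfy
$$\mathbb E\|D_1WD_2\|_F^2=\|D_1\|_F^2\|D_2\|_F^2,\qquad\mathbb E\|D_1WD_2\|\le\|D_1\|\|D_2\|_F+\|D_1\|_F\|D_2\|.$$
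- By their Proposition 10.2, a $(2\ell+1)\times\ell$ standard Gaussian matrix $W$ satisfies $\mathbb E\|W^\dagger\|_F^2=1$ and $\mathbb E\|W^\dagger\|\le e\sqrt{2/\ell}$.

Condition on $\Omega$, and extend $Q$ to an orthogonal matrix $[Q,Q_\perp]$. Then $\Psi_1=\Psi^\top Q$ and $\Psi_2=\Psi^\top Q_\perp$ are independent standard Gaussian matrices. Almost surely,
$$M-\widehat M=R-Q\Psi_1^\dagger\Psi_2Q_\perp^\top M.$$
The two terms have orthogonal column spaces, and $Q_\perp^\top M$ has the same norms as $R$. It follows that
$$\mathbb E_\Psi\|M-\widehat M\|_F^2=2\|R\|_F^2,\qquad\mathbb E_\Psi\|M-\widehat M\|\le2\|R\|+e\sqrt{2/\ell}\,\|R\|_F.$$
Jensen's inequality and the expectation over $\Omega$ now give (8), together with
$$\mathbb E\|M-\widehat M\|\le5\sigma+18\tau/\sqrt\ell.$$

Let $k\le\ell/4$ and $t_k=\sum_{i>k}\sigma_i(M)$. Then
$$\sigma\le\frac{t_k}{\ell/2+1-k}\le\frac{4t_k}\ell,\qquad\tau^2\le\sigma t_k\le\frac{4t_k^2}\ell.$$
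The expected spectral error is thus at most $(20+36)t_k/\ell$, which is (9). ∎

### Proof of Theorem 4

Run the algorithm of Theorem 1, and return $B_X=Z$ and $B_Y=M^\top Z$. Each of its $O(q)$ products with $M$ or $M^\top$, and the final product, consists of at most two sparse–dense products of width $k$. Computing these by Theorem 2(1) gives the stated time. The products are exact, so the guarantee of Theorem 1 is unchanged. ∎

### Proof of Theorem 5

Let $s=2^{\lfloor c\log^{1/3}N\rfloor}$ for a small constant $c>0$, and let $\ell=8s^2$. Call a row of $X$ or $Y$ *heavy* if it has more than $s$ non-zero entries. There are at most $N/s$ heavy rows. For each of them, compute and store its inner products with all rows of the other matrix. This takes $O(N^2/s)$ time and space in total.

For the remaining rows, choose a uniformly random map $\pi:[n]\to[\ell]$. Form $U\in\mathbb R^{m_x\times\ell}$ from $X$, and $V\in\mathbb R^{m_y\times\ell}$ from $Y$, by adding together the columns with the same image.

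Suppose that rows $X_I$ and $Y_J$ are not heavy. Then $\langle U_I,V_J\rangle=(XY^\top)_{IJ}$ unless $\pi$ identifies two distinct indices, one from each support. This has probability at most $s^2/\ell=1/8$. Take $O(\log N)$ independent maps. By Hoeffding's inequality and a union bound, with probability at least $1-1/N$, a majority of the maps give the correct value for every such pair.

For each map, use the plan from Theorem 2(1) with $S=\ell$. If $c$ is small enough and $N$ is large, then
$$T=O(\log^3\ell)=O(\log N),\qquad\mu\le2/\ell,\qquad\Lambda\le\sqrt N.$$
Cut $U$ and $V$ into blocks $U^\alpha,V^\beta$ of $L$ rows. Store the plan and all encodings $\xi_p(U^\alpha)$ and $\eta_p(V^\beta)$. Also store $\langle\xi_p(U^\alpha),\eta_p(V^\beta)\rangle$ for every wide cell $p$ and every pair $(\alpha,\beta)$. This takes $O(N\Lambda+\mu N^2)$ time and space per map. The total is
$$O\big(N^2/s+(N^{3/2}+N^2/s^2)\log N\big)=N^2/2^{\Omega(\log^{1/3}N)}.$$

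A query that involves a heavy row is answered by one lookup. Otherwise, evaluate (6) for each map and return the majority value. A wide cell needs one lookup, and a cell of width one needs two lookups and a multiplication. The query time is $O(T\log N)=O(\log^2N)$.

Finally, the proofs of Lemmas 1–3 hold over any field in which $1,\dots,4r$ are distinct. For zero–one matrices, the entries of $XY^\top$ lie in $\{0,\dots,N\}$. All computations can therefore be carried out modulo a prime in $(N,2N]$, using words of $O(\log N)$ bits. ∎
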